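# Gaussian One-Armed Bandit and Pauses in Batch Data Processing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the Gaussian one-armed bandit in which $N$ data items are processed in $K$ batches whose sizes are fixed in advance. For equal batches it never pays to leave the known action once it has been chosen. We ask how much is gained by leaving it when the sizes may be unequal, and show that this changes the rate at which the batch minimax risk approaches the one-by-one minimax risk.

On the set of close distributions, strategies that never leave the known action have a scaled excess risk of exact order $1/K$, even with the best batch sizes. If the unknown action may be paused and resumed, the exact order is $(\ln K/K)^{3/2}$. It is attained by an explicit sequence of sizes in which small batches are scattered among large ones. Hence the number of batches needed to come within a constant of the one-by-one minimax risk falls from order $N^{1/2}$ to order $N^{1/3}\ln N$. The same orders hold for the Bayesian risk.

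## 1. Introduction

In the one-armed bandit problem one chooses repeatedly between an action with known mean income and an action whose mean income can be learned only by using it (see [2]). Kolnogorov [1] applies it to data processing. The actions are two processing methods, and all items of a batch must be treated by the same method, so that they can be handled in parallel.

Formally, there are incomes $\xi_1,\dots,\xi_N$. The first action gives mean income $0$. The second gives independent Gaussian incomes with unknown mean $m$ and known variance $D$. The loss function of a strategy $\sigma$ is
$$
L_N(\sigma,m)=Nm^+-\mathrm E_{\sigma,m}\sum_{n=1}^N\xi_n ,\qquad m^+=0\vee m. \tag{1.1}
$$
As in [1, Section 3], the parameter ranges over the set of close distributions $\Theta_N=\{|m|\le c(D/N)^{1/2}\}$, where $c>0$ is arbitrary and fixed. The worst-case prior found numerically in [1] lies in this set if $c\ge3$.

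A *schedule* is a sequence of nonnegative integers $M_1,\dots,M_K$ with sum $N$, chosen before any income is seen. A strategy assigns an action to each batch in turn, using earlier incomes and possibly randomization. We call it *irreversible* if, after applying the first action to a nonempty batch, it applies that action to all later batches. Put
$$
R^M_{N,K}=\min_{M_1,\dots,M_K}\ \inf_\sigma\ \sup_{\Theta_N}L_N(\sigma,m).
$$
Let $\hat R^M_{N,K}$ be the same quantity for irreversible strategies, and let $R^M_N$ be the minimax risk of one-by-one processing.

For equal batches, irreversible strategies are optimal. This goes back to [3, 4], and the Gaussian batch version is in [5] and [1, Lemma 2.2]. Remark 2.2 of [1] carries the resulting recursion (2.21)–(2.22) over to unequal batches. That recursion finds the best irreversible strategy, which then need not be optimal.

**Remark 1.1.** Let $m(N/D)^{1/2}$ equal $3$ or $-3$ with probabilities $1/3$ and $2/3$, and take batches of sizes $0.5N$, $0.1N$, $0.4N$. Whichever action it starts with, an irreversible strategy loses at least $(DN)^{1/2}$ on average. Now apply the first action, then the second, and then follow the sign of the cumulative income of the second batch. The average loss is $(0.7+1.2\,\Phi(-3/\sqrt{10}))(DN)^{1/2}<0.91(DN)^{1/2}$, where $\Phi$ is the standard normal distribution function.

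This example uses a poor schedule, and one might expect the effect to disappear for a good one. Our question is whether it does. We prove that, for large $K\le N^{2/3}$,
$$
\frac{\hat R^M_{N,K}-R^M_N}{(DN)^{1/2}}\asymp\frac1K,
\qquad
\frac{R^M_{N,K}-R^M_N}{(DN)^{1/2}}\asymp\Big(\frac{\ln K}{K}\Big)^{3/2}. \tag{1.2}
$$
Here $\asymp$ means that the ratio of the two sides lies between positive constants depending only on $c$.

The reason is as follows. Scale the horizon to $1$, and let the cumulative income be at a small distance $y$ above the stopping threshold. A batch of size $h$ is unlikely to carry it across the threshold if $y^2$ is a large multiple of $h\ln K$. If the next batch is too large, one can give it to the first action and wait for a smaller one. A pause of length $s$ shortens the horizon by $s$. This matters only if the second action would have been kept to the end, which has probability of order $y$, so the pause costs about $ys$. For $h\asymp1/K$, pauses are needed when $y^2\lesssim\ln K/K$, and they last about $y^2$. Their cost is therefore about $y^3$.

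The closest earlier results are the following. Berry and Fristedt [6] showed that irreversible strategies can fail to be optimal under nonregular discounting. There the weights of the observations vary, while each observation carries the same information. The cost of batching is evaluated numerically in [1] and, for two unknown actions, in [7]. Unequal sizes are studied numerically in [8], and the diffusion limit of the risk is treated in [9]. By [10, 11], order $\ln\ln N$ batches give the minimax risk up to a constant factor, but this does not describe the differences in (1.2). For optimal stopping on a uniform grid of step $h$, Chernoff [12] found a threshold correction of order $h^{1/2}$. Dupuis and Wang [13] proved that the value changes by order $h$ in time-homogeneous discounted problems. The first relation in (1.2) shows that no choice of grid improves this order for irreversible strategies. To our knowledge, a faster rate with prescribed batch sizes has not been obtained before.

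Two ingredients of the construction are borrowed. Steps proportional to a squared distance divided by a logarithm are used in the adaptive approximation of Brownian paths [14]. Arranging lengths by divisibility by powers of two resembles the restart schedule of [15].

Section 2 passes to invariant notation and gives estimates of the thresholds that are uniform in the prior. Section 3 constructs the schedule and the strategy. Section 4 proves lower estimates for all schedules. Relations (1.2) are deduced in Section 5, and Section 6 contains a discussion.

## 2. Invariant Notation and Properties of Thresholds

Put $w=m(N/D)^{1/2}$ and $h_i=M_i/N$. Under $\mathrm P_w$ let $X_t=wt+B_t$, $0\le t\le1$, where $B$ is a standard Brownian motion. We write $\mathrm P,\mathrm E$ for $\mathrm P_0,\mathrm E_0$. The successive incomes of the second action are represented as the increments of $(DN)^{1/2}X$ over intervals of length $1/N$. The filtration $(\mathcal F_t)$ is the augmented one generated by $X$ and by an independent randomization available at time $0$.

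Let $t_i$ and $s_i$ be the fractions of all the data given to the second and the first action within the first $i$ batches. Then $t_0=s_0=0$ and
$$
t_i-t_{i-1}\in\{0,h_i\}\ \text{ is }\mathcal F_{t_{i-1}}\text{-measurable},\qquad t_i+s_i=h_1+\dots+h_i. \tag{2.1}
$$
Conversely, every rule (2.1) is realized by a strategy. Indeed, between multiples of $1/N$ the path consists of Brownian bridges, which can be simulated without knowing $w$.

Each $t_i$ is a stopping time, and $\tau=t_K$ satisfies $\tau\le1-s_i$ for all $i$. The loss (1.1) divided by $(DN)^{1/2}$ equals
$$
l(\tau,w)=w^+-w\,\mathrm E_w\tau .
$$

For a prior $\varrho$ on $[-c,c]$ put $l(\tau,\varrho)=\int l(\tau,w)\varrho(dw)$. Let $r(\varrho)$ be its infimum over all stopping times $\tau\le1$, and let
$$
\Delta(\tau)=l(\tau,\varrho)-r(\varrho)
$$
be the excess loss. Define
$$
p(x,t)=\int e^{xw-tw^2/2}\varrho(dw),\qquad g(x,t)=\int we^{xw-tw^2/2}\varrho(dw).
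$$
For a residual horizon $0\le u\le1$ put
$$
v(x,t,u)=\sup_{\tau\le u}\mathrm E\int_0^\tau g(x+X_z,t+z)\,dz=\sup_{\tau\le u}\int we^{xw-tw^2/2}\,\mathrm E_w\tau\ \varrho(dw). \tag{2.2}
$$
The two expressions agree because $\mathrm P_w(\tau>z)=\mathrm E[e^{wX_z-zw^2/2};\tau>z]$. In particular, $r(\varrho)=\int w^+\varrho(dw)-v(0,0,1)$.

We call $\varrho$ *two-sided* if it charges both $[-c,0)$ and $(0,c]$. For any other prior a constant action has zero loss.

**Lemma 2.1.** *For every stopping time $\tau\le1$ the function $n(w)=\mathrm E_w\tau$ satisfies $|n'(w)|\le3n(w)$.*

*Proof.* Differentiating
$$
n(w+\varepsilon)=\mathrm E_w\int_0^\tau e^{\varepsilon B_t-\varepsilon^2t/2}dt
$$
gives $n'(w)=\mathrm E_w\int_0^\tau B_t\,dt$. Let $\zeta$ be the first time at which $|B|=1$. Before $\zeta$ we have $|B_t|\le1$, and afterwards $\mathrm E_w(|B_t|\mid\mathcal F_\zeta)\le2$. Hence $|n'(w)|\le n(w)+2\mathrm P_w(\zeta<\tau)$. Finally,
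$$
\mathrm P_w(\zeta<\tau)\le \mathrm E_wB^2_{\zeta\wedge\tau}=\mathrm E_w(\zeta\wedge\tau)\le n(w).\qquad\square
$$

Lipschitz continuity of stopping boundaries is known under general conditions [16]. We need constants that do not depend on the prior.

**Lemma 2.2.** *Let $\varrho$ be two-sided. There is a function $T(t,u)$ on $[0,1]^2$, nonincreasing in $u$, with the following properties. The value $T(t,0)$ is the unique zero of $g(\cdot,t)$. For $u>0$ we have $T(t,u)<T(t,0)$, and $v(x,t,u)>0$ if and only if $x>T(t,u)$. Moreover,*
$$
|T(t,u)-T(t',u')|\le\tfrac c2|t-t'|+3|\sqrt u-\sqrt{u'}|. \tag{2.3}
$$

*Proof.* By Brownian scaling, the functions $\mathrm E_w\tau$ with $\tau\le u$ are the functions $u\,n(w\sqrt u)$ with $n$ as in Lemma 2.1. If $n\not\equiv0$, then $\psi=\ln(n/n(0))$ is $3$-Lipschitz and $\psi(0)=0$. Put
$$
g_\psi(x,t,u)=\int w\exp\{xw-tw^2/2+\psi(w\sqrt u)\}\,\varrho(dw),
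$$
so that
$$
v(x,t,u)=\sup_n\ u\,n(0)\,g_\psi(x,t,u)^+ . \tag{2.4}
$$
The function $g_\psi$ increases strictly in $x$ from $-\infty$ to $+\infty$. Let $T_\psi(t,u)$ be its zero, and let $T=\inf_\psi T_\psi$. For $u>0$, (2.4) shows that $v>0$ exactly when $x>T$.

Suppose that $x'-x$ equals the right-hand side of (2.3). Passing from $(x,t,u)$ to $(x',t',u')$ changes the exponent by a nonnegative amount for $w>0$ and by a nonpositive amount for $w<0$. So $g_\psi$ does not decrease, and each $T_\psi$ satisfies (2.3). Since $g_\psi(x,t,0)=g(x,t)$ for all $\psi$, the infimum $T$ is finite and also satisfies (2.3). It is nonincreasing in $u$ because $v$ is nondecreasing in $u$.

At $x=T(t,0)$ the process $g(x+X_z,t+z)$ is a $\mathrm P$-martingale starting from $0$. Stop at $u/2$ if it is negative then, and at $u$ otherwise. This gains $\frac u2\mathrm E\,g(x+X_{u/2},t+u/2)^+>0$. Hence $T(t,u)<T(t,0)$. $\square$

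Write
$$
T(t)=T(t,1-t),\qquad Y_t=X_t-T(t),\qquad \tau_*=\inf\{t:Y_t\le0\}\wedge1 .
$$
By Lemma 2.2, $T(t)$ is Lipschitz on $[0,1/2]$, and
$$
T(t)+ct/2\ \text{ is nondecreasing},\qquad |T(t)-T(t')|\le(c/2+3)|t-t'|^{1/2}. \tag{2.5}
$$

We use the following standard fact [17, Appendix D]. For a continuous reward process with integrable supremum of absolute values, the Snell envelope is a supermartingale, and the first time it equals the reward is optimal. By the Markov property, the envelope under $\mathrm P$ is here
$$
Z_t=\int_0^tg(X_z,z)\,dz+v(X_t,t,1-t).
$$
It is continuous, because (2.4) is the supremum of a locally equicontinuous family. Thus $l(\tau_*,\varrho)=r(\varrho)$. Likewise, the supremum in (2.2) is attained by stopping at the first $z$ with $x+X_z\le T(t+z,u-z)$, or at $u$ if there is none.

**Lemma 2.3.** *Let $\varrho$ be two-sided and $|w|\le c$. If the process is started at time $t$ from $x=T(t)+y$ with $y>0$, then*
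$$
\mathrm P_w(\tau_*>t+z)\le(1+3c)\,y\,z^{-1/2},\qquad 0<z\le1, \tag{2.6}
$$
$$
v(x,t,1-t)\le 2(1+3c)c^2e^c\,y^2\,p(x,t)\qquad\text{if }y\le1. \tag{2.7}
$$
*For the process started at time $0$ and $0<d\le1/(6c)$,*
$$
\mathrm E_w\int_0^{\tau_*}\mathbf 1\{Y_t<d\}\,dt\le2d^2. \tag{2.8}
$$

*Proof.* Put $\mu=3c/2$. By (2.5), $Y_t-B_t-\mu t$ is nonincreasing. So the probability in (2.6) is at most the probability that a Brownian motion with drift $\mu$, started from $y$, stays positive for time $z$. This equals
$$
\Phi\Big(\frac{\mu z+y}{\sqrt z}\Big)-e^{-2\mu y}\,\Phi\Big(\frac{\mu z-y}{\sqrt z}\Big)\le\frac y{\sqrt z}+2\mu y,
$$
which proves (2.6).

Let $n(w)$ be the expected duration of the optimal rule from $(x,t)$. Integrating (2.6) gives $n(w)\le2(1+3c)y$. The same rule, regarded as a function of the increments, has nonpositive gain from $(x-y,t)$, where $v=0$. Subtracting the two gains,
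$$
v(x,t,1-t)\le\int w(1-e^{-yw})\,n(w)\,e^{xw-tw^2/2}\varrho(dw).
$$
Since $0\le w(1-e^{-yw})\le c^2e^cy$, we obtain (2.7).

For (2.8) we may assume $Y_0>0$. Itô's formula for $f(y)=\int_0^y(d-z)^+dz$ gives
$$
-\frac{d^2}2\le\mathrm E_wf(Y_{\tau_*})-f(Y_0)\le\Big(\mu d-\frac12\Big)\mathrm E_w\int_0^{\tau_*}\mathbf 1\{Y_t<d\}\,dt ,
$$
and $\mu d\le1/4$. $\square$

**Lemma 2.4.** *The value $r^*=\sup_\varrho r(\varrho)$ is attained at a two-sided prior $\varrho^0$. For this prior $l(\tau_*,w)\le r^*$ for all $|w|\le c$, and $T(0)<0$.*

*Proof.* The function $r(\varrho)$ is an infimum of weakly continuous functions on a compact set, so it attains its maximum. For a two-sided prior $r(\varrho)=l(\tau_*,\varrho)>0$. Otherwise $\tau_*$ would be almost surely $1$ under one measure $\mathrm P_w$ and almost surely $0$ under an equivalent one. Hence the maximizer $\varrho^0$ is two-sided.

Fix $w$. Let $\varrho_\varepsilon$ be $(1-\varepsilon)\varrho^0$ plus the mass $\varepsilon$ at $w$, with threshold $T_\varepsilon(t)$ and optimal time $\tau_\varepsilon$. Then
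$$
r^*\ge l(\tau_\varepsilon,\varrho_\varepsilon)\ge(1-\varepsilon)r^*+\varepsilon\, l(\tau_\varepsilon,w),
$$
so $l(\tau_\varepsilon,w)\le r^*$.

The zeros $T_\psi$ for $\varrho^0$ lie in a bounded set. On bounded sets, uniformly in $\psi$, the derivative $\partial_xg_\psi$ is bounded away from $0$, and the change of prior changes $g_\psi$ by $O(\varepsilon)$. Hence $T_\varepsilon\to T$ uniformly as $\varepsilon\to0$. By (2.5) and the law of the iterated logarithm, $Y$ takes negative values immediately after $\tau_*$ when $\tau_*<1$. Therefore $\tau_\varepsilon\to\tau_*$ almost surely, and $l(\tau_*,w)\le r^*$.

Choosing $\tau=0$ or $\tau=1$ by a fair coin shows that $r^*\le c/2$. If $T(0)\ge0$, then $\tau_*=0$ and $l(\tau_*,c)=c>r^*$, a contradiction. $\square$

## 3. A Schedule with Pauses. Upper Estimate

In this section $A$ and $K_0$ denote constants depending only on $c$. The value of $A$ may change from line to line.

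Give batch $i$ the backward number $k=K+1-i$. Its *level* $\nu(k)$ is the exponent of the largest power of two dividing $k$. Its nominal size is
$$
\bar h_i=\frac{k\,16^{-\nu(k)}}{H},\qquad H=\sum_{k=1}^Kk\,16^{-\nu(k)}. \tag{3.1}
$$
To obtain integer batch sizes, put $u_i=\lceil N(\bar h_i+\dots+\bar h_K)\rceil/N$, $u_{K+1}=0$ and $h_i=u_i-u_{i+1}$. The odd numbers up to $k$ have sum at least $k^2/4$. Hence $K^2/4\le H\le K^2$, and
$$
|h_i-\bar h_i|<\frac1N,\qquad \bar h_i\le\frac{4k}{K^2},\qquad u_i\ge\frac{k^2}{4K^2}. \tag{3.2}
$$
This schedule depends only on $N$ and $K$.

Put $\Lambda=192\ln K$ and $y_0=32(\Lambda/N)^{1/2}$. Given a two-sided prior, the strategy applies the second action to batch $i$ if and only if
$$
X_{t_{i-1}}\ge T(t_{i-1})+\max\{(\Lambda\bar h_i)^{1/2},\,y_0\}. \tag{3.3}
$$
We then say that the batch is *accepted*. If $Y<y_0$ at the start of some batch, no further batch is accepted.

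**Theorem 3.1.** *Let $K_0\le K\le N$. For every two-sided prior on $[-c,c]$, the strategy (3.3) satisfies*
$$
\Delta(\tau)\le A\Big(\frac{\ln K}K\Big)^{3/2}+A\,\frac{\ln K}N, \tag{3.4}
$$
$$
\sup_{|w|\le c}\mathrm E_w|\tau-\tau_*|\le A\Big(\frac{\ln K}K\Big)^{3/2}+A\Big(\frac{\ln K}N\Big)^{1/2}. \tag{3.5}
$$

*Proof.* We have $\Delta(\tau)=\int w\,\mathrm E_w(\tau_*-\tau)\,\varrho(dw)$. Split the event $\{\tau\ne\tau_*\}$ into
$$
S_1=\{\tau>\tau_*\},\quad S_2=\{\tau<\tau_*,\ Y_\tau<y_0\},\quad S_3=\{\tau<\tau_*,\ Y_\tau\ge y_0\}.
$$

*Step 1. Crossing the threshold.* Let $\Omega_0$ be the event that for every accepted batch
$$
|Y_t-Y_{t_{i-1}}|\le Y_{t_{i-1}}/2,\qquad t_{i-1}\le t\le t_i .
$$
If batch $i$ is accepted at $Y_{t_{i-1}}=y$, then $h_i\le\bar h_i+1/N\le2y^2/\Lambda$. By (2.5), the drift and the threshold change $Y$ during this batch by at most $(3c/2+3)\sqrt{h_i}$. This is at most $y/4$ for $K\ge K_0$. The Brownian increment exceeds $y/4$ in absolute value somewhere in the batch with conditional probability at most $2e^{-\Lambda/64}=2K^{-3}$.

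On $\Omega_0$ the process $Y$ is positive throughout every accepted batch, so $\tau\le\tau_*$. Thus
$$
\mathrm P_w(S_1)\le\mathrm P_w(\Omega_0^c)\le2K^{-2}. \tag{3.6}
$$

*Step 2. Stopping near the threshold.* We have $y_0\le1$ for $K\ge K_0$, and $S_2\in\mathcal F_\tau$. The strong Markov property, (2.7) and $\mathrm E\,p(X_\tau,\tau)=1$ give
$$
\int w\,\mathrm E_w[\tau_*-\tau;S_2]\,\varrho(dw)=\mathrm E[v(X_\tau,\tau,1-\tau);S_2]\le Ay_0^2. \tag{3.7}
$$
Integrating (2.6) also gives
$$
\mathrm E_w[\tau_*-\tau;S_2]\le Ay_0. \tag{3.8}
$$

*Step 3. The cost of a pause.* Say that batch $i$ is a *pause* if it is not accepted, $t_{i-1}<\tau_*$ and $Y_{t_{i-1}}\ge y_0$. This event belongs to $\mathcal F_{t_{i-1}}$. On $S_3$ every batch that is not accepted is a pause. Since $\tau=1-s_K$, on $S_3$ we also have
$$
\tau_*-\tau=\sum_{i=1}^K\big[(\tau_*-1+s_i)^+-(\tau_*-1+s_{i-1})^+\big].
$$
The terms for accepted batches vanish. As $1-s_{i-1}=t_{i-1}+u_i$, the term for a pause equals
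$$
\int_{u_i-h_i}^{u_i}\mathbf 1\{\tau_*>t_{i-1}+z\}\,dz .
$$
By (2.6), its conditional expectation given $\mathcal F_{t_{i-1}}$ is at most $2(1+3c)Y_{t_{i-1}}h_i/\sqrt{u_i}$.

At a pause $\Lambda\bar h_i>y_0^2$, so $\bar h_i>1/N$ and $h_i\le2\bar h_i$. Then (3.2) gives $h_i/\sqrt{u_i}\le16/K$. Hence
$$
\mathrm E_w[\tau_*-\tau;S_3]\le\frac AK\,\mathrm E_wW,\qquad W=\sum_{\text{pauses }i}Y_{t_{i-1}}. \tag{3.9}
$$
Each summand of $W$ is less than $(4\Lambda/K)^{1/2}\le1$. So $\mathrm E_w[W;\Omega_0^c]\le2/K$ by (3.6).

*Step 4. The number of pauses.* For $q=0,1,\dots$ let *stage $q$* consist of the batches with $2^{-q-1}K<k\le2^{-q}K$. Fix a stage and put
$$
d_j=4^{-j}\big(\Lambda2^{-q}K/H\big)^{1/2},\qquad j\ge0.
$$
A batch of level $j$ in this stage satisfies
$$
d_j^2/2<\Lambda\bar h_i\le d_j^2. \tag{3.10}
$$
Each pause in the stage therefore has $d_j\le Y_{t_{i-1}}<4d_j$ for exactly one $j\ge1$, which we call its *type*. Only types with $4d_j>y_0$ occur. Fix such a type, and let $n_j$ be the number of pauses of this type in the stage.

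Cover these pauses by disjoint windows of $2^{j+2}$ consecutive batches, each beginning at the first such pause not yet covered. Work on $\Omega_0$ and consider any window except the last. It is followed by another pause of the stage. So it lies inside the stage, and $Y\ge y_0$ at the start of each of its batches.

The window contains exactly one batch of level $j+1$ and exactly one of a higher level. Until a batch of level at most $j+1$ is accepted in the window, at most one batch has been accepted in it. During that time $d_j/2\le Y<6d_j$. By (3.10), the batch of level $j+1$ is accepted if it is reached in this state. Hence the window contains an accepted batch of level at most $j+1$ that starts with $Y<6d_j$.

Throughout that batch $Y<9d_j$. Its nominal size exceeds $d_j^2/(32\Lambda)$, which exceeds $y_0^2/(512\Lambda)=2/N$. So its true size is at least $d_j^2/(64\Lambda)$. Since $\tau\le\tau_*$ on $\Omega_0$, we conclude that
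$$
n_j\le2^{j+2}\Big(1+\frac{64\Lambda}{d_j^2}\int_0^{\tau_*}\mathbf 1\{Y_t<9d_j\}\,dt\Big)\qquad\text{on }\Omega_0 .
$$

For $K\ge K_0$ we have $9d_j\le1/(6c)$, and (2.8) gives $\mathrm E_w[n_j;\Omega_0]\le A2^j\Lambda$. The stage therefore contributes at most
$$
\sum_{j\ge1}4d_j\cdot A2^j\Lambda\le A\Lambda d_0\le A\Lambda\,(2^{-q}\Lambda/K)^{1/2}
$$
to $\mathrm E_w[W;\Omega_0]$. Summing over $q$ and using (3.9),
$$
\mathrm E_w[\tau_*-\tau;S_3]\le A(\Lambda/K)^{3/2}. \tag{3.11}
$$
Now (3.6), (3.7) and (3.11) give (3.4), while (3.6), (3.8) and (3.11) give (3.5). $\square$

## 4. Arbitrary Schedules. Lower Estimates

Fix a two-sided prior with $T(0)<0$, that is, one for which the limiting Bayesian rule starts with the second action. In this section $a,A>0$ denote constants depending only on $c$ and $\varrho$, which may change from line to line. We work under $\mathrm P$, so $X=B$. The numbers $h_1,\dots,h_K\ge0$ with sum $1$ and the rule (2.1) are arbitrary.

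**Lemma 4.1.** *Let $\zeta\le\tau$ be a stopping time, and let $s\ge0$ be $\mathcal F_\zeta$-measurable with $\tau\le1-s$. Then*
$$
\Delta(\tau)\ge\mathrm E\big[v(X_\zeta,\zeta,1-\zeta)-v(X_\zeta,\zeta,1-\zeta-s)\big]. \tag{4.1}
$$
*Moreover,*
$$
\Delta(\tau)\ge a\,\mathrm E\int_0^{\tau\wedge1/2}\mathbf 1\{Y_t<0\}\,dt. \tag{4.2}
$$

*Proof.* We have $\Delta(\tau)=Z_0-\mathrm E\int_0^\tau g(X_t,t)\,dt$ and $Z_0\ge\mathrm EZ_\zeta$. By the strong Markov property, the conditional expectation of $\int_\zeta^\tau g\,dt$ given $\mathcal F_\zeta$ is at most $v(X_\zeta,\zeta,1-\zeta-s)$. This proves (4.1).

Let $V$ be the continuous increasing process, with $V_0=0$, for which $Z+V$ is a martingale. Since $v\ge0$, we have $\Delta(\tau)\ge Z_0-\mathrm EZ_\tau=\mathrm EV_\tau$. On each interval where $Y<0$ we have $v=0$, so $dZ=g\,dt$. The continuous martingale $Z+V$ has finite variation on such an interval and is therefore constant on it. Hence $dV=-g\,dt$ there. If also $t\le1/2$, then Lemma 2.2 gives
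$$
-g(X_t,t)\ge\min_{z\le1/2}\big(-g(T(z),z)\big)>0 .
$$
This proves (4.2). $\square$

The next two lemmas bound from below the cost of waiting and the cost of taking a large batch near the threshold.

**Lemma 4.2.** *Let $0<\delta\le1$ and $s>0$. Let $\mathcal E_1(s)$ be the event that $t_i\le1/4$, $Y_{t_i}\ge\delta$ and $s_i\ge s$ for some $i$. Then*
$$
\Delta(\tau)\ge a\,\delta\min(s,\delta)\,\mathrm P(\mathcal E_1(s)). \tag{4.3}
$$

*Proof.* We first show that, for $t\le1/4$, $x\ge T(t)+\delta$ and $0<s\le\delta/6$,
$$
v(x,t,1-t)-v(x,t,1-t-s)\ge a\delta s. \tag{4.4}
$$
Put $u=1-t-s\ge1/2$ and $\kappa=c/2+6$. By (2.3), $T(t,u)\le T(t)+3s\le x-\delta/2$. Since $\sqrt u-\sqrt{u-z}\le z/\sqrt u$, another use of (2.3) gives
$$
T(t+z,u-z)\le x-\delta/2+\kappa z,\qquad0\le z\le u .
$$

Let $F$ be the event that $\delta/2+B_z-\kappa z$ is positive on $[0,u]$ and at least $1$ at $z=u$. With $f_u$ the centered Gaussian density of variance $u$, the reflection principle gives
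$$
\mathrm P(F)=\int_1^\infty f_u(y-\delta/2+\kappa u)\,(1-e^{-y\delta/u})\,dy\ge a\delta .
$$
On $F$ the optimal rule for the horizon $u$ runs until $u$, and $x+B_u\ge T(t+u,0)+1$. Therefore, on $F$,
$$
g(x+B_u,t+u)\ge\min_{0\le z\le1}g(T(z,0)+1,z)>0 .
$$
Prolong this rule by $s$ on $F$. By the martingale property of $g$, its gain increases by $s\,\mathrm E[g(x+B_u,t+u);F]\ge a\delta s$. This proves (4.4).

Now let $I$ be the first index at which the conditions defining $\mathcal E_1(s)$ hold, and let $I=K$ if there is none. Apply (4.1) with $t_I$ and $s_I$. The difference in (4.1) is always nonnegative. On $\mathcal E_1(s)$ it is at least $a\delta\min(s,\delta/6)$, by (4.4) and the monotonicity of $v$ in the horizon. $\square$

**Lemma 4.3.** *Let $0<\eta\le\delta^2\le1/16$. Let $\mathcal E_2$ be the event that $t_{i-1}\le t\le t_i-\eta$ and $Y_t\le3\delta$ for some $i$ and some $t\le1/4$. Then, with $\beta=2(3+c)^2$,*
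$$
\Delta(\tau)\ge a\,\eta\,e^{-\beta\delta^2/\eta}\,\mathrm P(\mathcal E_2). \tag{4.5}
$$

*Proof.* Let $\zeta$ be the first such $t$. It is a stopping time because $t_i$ is known at time $t_{i-1}$. On $\mathcal E_2$ we have $\zeta+\eta\le\tau\wedge1/2$. By (2.5), for $\eta/2\le z\le\eta$,
$$
Y_{\zeta+z}\le(3+c)\delta+B_{\zeta+z}-B_\zeta .
$$
Hence, on $\mathcal E_2$,
$$
\mathrm P(Y_{\zeta+z}<0\mid\mathcal F_\zeta)\ge\Phi\big(-\delta\sqrt{\beta/\eta}\,\big)\ge a e^{-\beta\delta^2/\eta}.
$$
Integrate over $z$ and apply (4.2). $\square$

It remains to show that small batches are often unavailable when they are needed. Batch $i$ occupies the interval $[h_1+\dots+h_{i-1},\,h_1+\dots+h_i)$ of the horizon. Let $U$ be the union of these intervals over the batches with $h_i<\eta$. Its Lebesgue measure satisfies $|U|\le K\eta$.

**Lemma 4.4.** *There are $\varepsilon,\delta_0\in(0,1/4]$, depending only on $c$ and $\varrho$, with the following property. Let $0<\delta\le\delta_0$, $\eta\le\varepsilon/K$ and $\zeta=\inf\{t:Y_t\le2\delta\}$. Then the event*
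$$
G=\big\{\zeta\le1/8,\ \ |U\cap[\zeta,\zeta+3\delta^2]|<\delta^2,\ \ \delta\le Y_t\le3\delta\text{ on }[\zeta,\zeta+2\delta^2]\big\}
$$
*has probability at least $a$.*

*Proof.* The function $T(t)$ is Lipschitz on $[0,1/2]$. By the Cameron–Martin theorem there is a measure $\mathrm Q$ under which $Y-Y_0$ is a Brownian motion on this interval, and
$$
\mathrm E(d\mathrm Q/d\mathrm P)^2=\exp\int_0^{1/2}T'(t)^2dt\le A .
$$
Recall that $Y_0=-T(0)>0$, and take $\delta_0=\min(Y_0,1)/4$. Under $\mathrm Q$, the density of $\zeta$ on $(0,1/2]$ is $y(2\pi t^3)^{-1/2}e^{-y^2/(2t)}$ with $y=Y_0-2\delta\in[Y_0/2,Y_0]$. So this density is at most $A$, and $\mathrm Q(\zeta\le1/8)\ge a$.

By Fubini's theorem, $\int_0^1|U\cap[t,t+3\delta^2]|\,dt\le3\delta^2\varepsilon$. Hence the times $t$ with $|U\cap[t,t+3\delta^2]|\ge\delta^2$ form a set of measure at most $3\varepsilon$. For a sufficiently small $\varepsilon$, the first two conditions in $G$ therefore hold with $\mathrm Q$-probability at least $a$.

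Given them, the third holds with probability $\mathrm P(\max_{[0,2]}|B|\le1)>0$ for a standard Brownian motion $B$ on $[0,2]$. Thus $\mathrm Q(G)\ge a$, and the Cauchy–Schwarz inequality gives $\mathrm P(G)\ge\mathrm Q(G)^2/A$. $\square$

**Theorem 4.1.** *Let $\varrho$ be two-sided with $T(0)<0$. There is $K_0=K_0(c,\varrho)$ such that, for $K\ge K_0$ and every schedule of $K$ batches, every strategy satisfies*
$$
\Delta(\tau)\ge a\,(\ln K/K)^{3/2}, \tag{4.6}
$$
*and every irreversible strategy satisfies*
$$
\Delta(\tau)\ge a/K. \tag{4.7}
$$

*Proof.* Let $\eta=\varepsilon/K$ and $\sqrt\eta\le\delta\le\delta_0$. We claim that
$$
G\subset\mathcal E_1(\delta^2)\cup\mathcal E_2. \tag{4.8}
$$
Suppose that $G$ occurs and neither event on the right does. Put $\zeta'=\zeta+2\delta^2\le1/4$. Since $Y\ge\delta$ on $[0,\zeta']$, we have $s_i<\delta^2$ whenever $t_i\le\zeta'$. As $s_K=1-\tau$, this forces $\tau>\zeta'$.

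Take any $t\in[\zeta+\eta,\zeta']$. It lies in $[t_{i-1},t_i)$ for some batch $i$ given to the second action. We must have $t_{i-1}>\zeta$, since otherwise $\mathcal E_2$ would occur at time $\zeta$. Thus $t_{i-1}\in(\zeta,\zeta']$ and $Y_{t_{i-1}}\le3\delta$. It follows that $h_i<\eta$, since otherwise $\mathcal E_2$ would occur at time $t_{i-1}$.

By (2.1), the point $t+s_{i-1}$ belongs to the interval occupied by batch $i$. So the map $t\mapsto t+s_{i-1}$ sends $[\zeta+\eta,\zeta']$ into $U\cap[\zeta,\zeta+3\delta^2]$. This map is a strictly increasing piecewise translation. Hence the latter set has measure at least $2\delta^2-\eta\ge\delta^2$. This contradicts the definition of $G$ and proves (4.8).

Lemmas 4.2–4.4 and (4.8) yield
$$
\Delta(\tau)\ge a\min\big(\delta^3,\ \eta e^{-\beta\delta^2/\eta}\big).
$$
Take $\delta^2=\eta\ln K/(4\beta)$, which is admissible for large $K$. The first term has order $(\ln K/K)^{3/2}$, and the second equals $\varepsilon K^{-5/4}$. This proves (4.6).

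For an irreversible strategy, $s_i>0$ implies $t_K=t_i$. On $\mathcal E_1(\delta^2)$ we then have $t_K\le1/4$, $Y_{t_K}\ge\delta$ and $s_K\ge3/4$, so $\mathcal E_1(\delta^2)\subset\mathcal E_1(3/4)$. By (4.3), the term $\delta^3$ in the last display can be replaced by $\delta^2$. Taking $\delta^2=\eta$ proves (4.7). $\square$

**Remark 4.1.** Since $\Delta$ is linear under mixing, both estimates remain valid if the schedule is drawn at random before the control starts.

## 5. Minimax Risks of Batch and One-by-One Processing

**Theorem 5.1.** *For every $c>0$ there are positive constants $a,A,K_0$ such that, for $K_0\le K\le N^{2/3}$,*
$$
a\Big(\frac{\ln K}K\Big)^{3/2}\le\frac{R^M_{N,K}-R^M_N}{(DN)^{1/2}}\le A\Big(\frac{\ln K}K\Big)^{3/2}, \tag{5.1}
$$
$$
\frac aK\le\frac{\hat R^M_{N,K}-R^M_N}{(DN)^{1/2}}\le\frac AK . \tag{5.2}
$$
*The upper estimate in (5.1) is attained on the schedule of Section 3. The same inequalities hold for the Bayesian risks under any two-sided prior $\varrho$ for $w$ with $T(0)<0$, with $a$ and $K_0$ depending also on $\varrho$.*

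*Proof.* Take the prior $\varrho^0$ of Lemma 2.4. On any schedule, give batch $i$ to the second action if and only if $\tau_*>h_1+\dots+h_{i-1}$. This strategy is irreversible, and $0\le\tau-\tau_*\le\max_ih_i$. By Lemma 2.4, its loss is at most $r^*+c\max_ih_i$ for all $w$. On the other hand, no strategy has average loss below $r^*$ under $\varrho^0$. Using unit batches, and then $K$ batches whose sizes differ by at most one, we obtain
$$
r^*\le\frac{R^M_N}{(DN)^{1/2}}\le r^*+\frac cN,\qquad\frac{\hat R^M_{N,K}}{(DN)^{1/2}}\le r^*+\frac{2c}K. \tag{5.3}
$$
This gives the upper estimate in (5.2).

For every strategy, $\sup_wl(\tau,w)\ge l(\tau,\varrho^0)=r^*+\Delta(\tau)$. Theorem 4.1 applies to $\varrho^0$. Together with (5.3) it gives both lower estimates, because $c/N\le cK^{-3/2}$ is negligible against (4.6) and (4.7) for large $K$.

Now fix the schedule of Section 3. The loss functions $l(\tau,\cdot)$ of randomized strategies form a convex set of continuous functions on $[-c,c]$. By the minimax theorem [18],
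$$
\inf_\sigma\max_wl(\tau,w)=\max_\varrho\inf_\sigma l(\tau,\varrho).
$$
Estimate (3.4) is uniform over two-sided priors, and for other priors the infimum on the right is zero. So the right-hand side is at most
$$
r^*+A(\ln K/K)^{3/2}+A\ln K/N .
$$
Since $1/N\le K^{-3/2}$, this and (5.3) prove the upper estimate in (5.1).

For the Bayesian risks, rounding up $\tau_*$ gives (5.3) with $r(\varrho)$ in place of $r^*$. Theorems 3.1 and 4.1 then apply directly. $\square$

**Remark 5.1.** If $N\ge K^3$, the order (5.1) is attained by the nonrandomized rule (3.3) built on the limiting minimax threshold, that is, the threshold of $\varrho^0$. Indeed, Lemma 2.4 and (3.5) give, for all $|w|\le c$,
$$
l(\tau,w)\le r^*+c\,\mathrm E_w|\tau-\tau_*|\le r^*+A(\ln K/K)^{3/2}.
$$

**Corollary 5.1.** *As $N\to\infty$, the least $K$ with $R^M_{N,K}\le R^M_N+D^{1/2}$ has exact order $N^{1/3}\ln N$. The least $K$ with $\hat R^M_{N,K}\le R^M_N+D^{1/2}$ has exact order $N^{1/2}$.*

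*Proof.* Both risks are nonincreasing in $K$, since empty batches are allowed. Apply (5.1) with $K=\lceil\gamma N^{1/3}\ln N\rceil$ and (5.2) with $K=\lceil\gamma N^{1/2}\rceil$, for a small and for a large constant $\gamma$. $\square$

## 6. Discussion

The usual argument for irreversible strategies is that the first action brings no information, so nothing can later make the second action more attractive. With unequal batches, using the first action also changes the size of the next available batch. Near the threshold this is cheap enough to improve the order of the excess risk. By Theorem 5.1, for large $K\le N^{2/3}$ a minimax strategy on an optimal schedule cannot be irreversible. Optimization of batch sizes should therefore use the recursion (2.12)–(2.13) of [1], which keeps track of both actions, rather than the reduced recursion (2.21)–(2.22).

The results concern orders of magnitude. The constants in Section 3 were chosen to keep the proof short, and they give no guarantee of a gain for a moderate number of batches such as $K=50$.

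Three questions remain open. The first is whether the ratio of the excess risk to $(\ln K/K)^{3/2}$ has a limit. The second is the rate when the second action may be resumed only a fixed number of times. The third is whether (5.1) persists when $c$ grows with $N$, where the losses on the initial batches noted in [1] must also be controlled.
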